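# Approximating Knapsack in Nearly Logarithmic Space

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that 0–1 knapsack can be approximated to ratio $1+\varepsilon$, without exceeding the capacity, in deterministic space $O(\log N(\log\log N)^2)$, where $N$ is the input length divided by $\varepsilon$. The previous bound for $n$ items was $O(\log N\log n)$. The algorithm rests on a new structure theorem for optimal solutions, which has two further consequences. First, if the satisfiability of $k$-input circuits can be decided in time $2^{O(k^\gamma)}$ times a polynomial in their size, for some $\gamma<1$, then knapsack has an approximation scheme better than an FPTAS. This is a partial converse to the known hardness of approximation. Second, when the weights are fixed, the capacity is $W$, and the values are arbitrary linear functions of a parameter, the optimum has only $(nW)^{O((\log\log nW)^2)}$ breakpoints.

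**Keywords** Knapsack problem · Space complexity · Approximation schemes · Bounded non-determinism · Parametric complexity · Sunflower lemma

## 1 Introduction

The fully polynomial-time approximation scheme (FPTAS) for knapsack [11] rounds the item values and then finds a shortest path in a layered graph. Buhrman, Loff and Torenvliet [2] studied how far such a scheme can be improved. They proved that the Exponential-Time Hypothesis (ETH) rules out super-polynomial accuracy in polynomial time. They also gave a recursive meet-in-the-middle algorithm, which reaches ratio $1+\varepsilon$ on $n$ items in space about $\log(n/\varepsilon)\cdot\log n$, or in depth $O(\log n)$.

That algorithm halves the list of items $\log n$ times, and it would work in any layered graph. In that generality its space bound is the bound of Savitch's theorem [20]. But the layers of a knapsack graph commute, and we show that this removes almost all of the factor $\log n$.

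**Theorem 1** *Given a knapsack instance with $n$ items and binary length $L$, and $0<\varepsilon\le 1$, a feasible solution within ratio $1+\varepsilon$ of the optimum can be found deterministically in space*
$$O\big(\log(L/\varepsilon)\cdot\log\log(n/\varepsilon)\cdot\log\log n\big).$$
*An optimal solution can be found within the same bound, with the capacity $W$ in place of $1/\varepsilon$.*

Under the ETH, the dependence on $\varepsilon$ is optimal up to the doubly logarithmic factors. Indeed, space $O(\log L)+o(\log\frac1\varepsilon)$ would give super-polynomial accuracy in polynomial time, contrary to [2, Corollary 3]. We do not reach space $O(\log(L/\varepsilon))$, and our time bound for the algorithm of Theorem 1 is slightly super-polynomial.

Small space was already known to suffice when *all* the numbers are small, by the algebraic methods of Lokshtanov and Nederlof [15], Kane [12], and Elberfeld, Jakoby and Tantau [6]. These methods pay for the logarithm of the total value and for that of the total weight. An approximation scheme may round the values, but if it also rounds the weights then its answer may overflow the knapsack. For the problem with exact feasibility, halving gave the best space bound that we know of.

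The same algorithm, with another setting of its one parameter, shows that hardness of approximation for knapsack *requires* a nearly exponential lower bound for satisfiability.

**Theorem 2** *Let $0<\gamma<1$, and suppose that the satisfiability of circuits with $k$ inputs and size $S$ can be decided in time $2^{O(k^\gamma)}S^{O(1)}$. Then for every $\gamma'>\gamma$, knapsack can be approximated to ratio $1+\varepsilon$ in time $2^{O((\log\frac1\varepsilon)^{\gamma'})}L^{O(1)}$. In particular, ratio $1+L^{-\omega(1)}$ is then attainable in polynomial time.*

The third result concerns parametric complexity, the measure behind the parallel lower bounds of [2, 16, 17].

**Theorem 3** *Fix $n$ positive integer weights and an integer capacity $W$. Let item $i$ have value $v_i+\lambda v_i'$, where $v_i$ and $v_i'$ are arbitrary reals. As a function of $\lambda$, the optimum has at most $(nW)^{O(\log\log(nW)\log\log n)}$ linear pieces.*

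Gusfield's halving argument [10] gives $(nW)^{O(\log n)}$. For shortest paths in general graphs, a logarithmic exponent is necessary [3, 17]. The known pseudo-polynomial bounds for parametric knapsack depend on the magnitude of the values; see the survey [19].

The idea behind all three theorems is as follows. An optimal solution cannot be improved by exchanging items. We prove that, once a few items are set aside, it cannot be improved even by exchanges that use the same item many times. With such multiplicities, a short sequence of items serves as a coordinate system, and linear programming duality shows that the solution is cut out by a few half-spaces in these coordinates. By searching for the half-spaces, we replace an unknown solution of $E$ items with an unknown correction of $\sqrt E$ items. Hence $\log\log n$ stages suffice.

Exchange arguments also underlie the proximity bounds for knapsack [1, 5], but those bounds are polynomial in the magnitude of the weights. Włodarczyk [22] raised the related question of short certificates for subset-sum. Several of our tools are borrowed. Erdős and Sárközy [8] used sunflowers to find disjoint sets with equal sums. Our coordinate systems are the $K$-dissociated sequences of Tao and Vu [21]. Scanning vectors in a suitable order and applying the pigeonhole principle to their small combinations is in the spirit of Kane, Lovett and Moran [13].

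Section 2 contains preliminaries. We prove the structure theorem in Section 3 and give the algorithm in Section 4. Theorems 2 and 3 are proved in Sections 5 and 6.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $X\triangle Y$ for symmetric difference. For numbers $a_i$ we put $a(X)=\sum_{i\in X}a_i$. Logarithms are binary, and are taken to be at least 1 inside asymptotic bounds. Space means work space, with a read-only input and a write-only output.

### 2.1 Instances and Optimal Sets

Each item carries one small number and one large number. Either of them may be the weight, so we use neutral names.

**Definition 1** An *instance* is a set $D\subseteq[n]$ of items, each with a non-zero integer *load* $a_i$ and a real *profit* $p_i$, such that distinct subsets have distinct total profits. A set $X\subseteq D$ is *optimal* if it has the largest profit among the subsets of $D$ of load $a(X)$.

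Throughout, $b\ge 8$ is an integer with
$$2^b>\max\Big(n,\ 2\sum_{i\in D}|a_i|\Big).$$
We take the least such $b$ for the original instance, and keep it for all derived instances. Outside Sections 3 and 6, the profits are integers.

**Observation 1** *Let $X$ be optimal.*

1. *For every $C\subseteq D$, the set $X\cap C$ is optimal in the instance restricted to $C$.*
2. *Let $Y\subseteq D$, and* reverse *the instance on $Y$ by negating the loads and profits of the items in $Y$. Then $X\triangle Y$ is optimal in the reversed instance, where its load is $a(X)-a(Y)$.*

The first part holds because a better subset of $C$ could be substituted into $X$. The second holds because the bijection $X\mapsto X\triangle Y$ shifts every load by $-a(Y)$ and every profit by $-p(Y)$.

### 2.2 From Knapsack to Optimal Sets

A knapsack instance has positive integer values $v_i$ and weights $w_i$, and we may assume $w_i\le W$. Integer profits can always be made to satisfy Definition 1: replace $p_i$ with $2^np_i+2^{i-1}$. This preserves strict comparisons between subsets.

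For the exact problem, take $a_i=w_i$ and $p_i=v_i$, and choose the best of the optimal sets of load at most $W$. Here $b=O(\log(nW))$.

For approximation we use the standard rounding [11]. We may assume that $1/\varepsilon$ is a power of two. Let $V=\max_i v_i$, and let $\Delta$ be the largest power of two not exceeding $\max(1,\varepsilon V/2n)$. Take
$$a_i=\lfloor v_i/\Delta\rfloor\le 4n/\varepsilon,\qquad p_i=-w_i,$$
and discard the items of load zero. Among the optimal sets of weight at most $W$, choose the one of largest load.

This set maximizes the rounded value over all feasible solutions. If $\Delta=1$, nothing is lost. Otherwise the loss is at most $n\Delta\le\varepsilon V/2$. Since $V$ is at most the optimum and $1-\varepsilon/2\ge1/(1+\varepsilon)$, the ratio is at most $1+\varepsilon$. Here $b=O(\log(n/\varepsilon))$.

In both cases $b=O(L)$, and it remains to find the optimal set of a given load $t$.

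### 2.3 Search Programs

An *elementary step* is a map computed by logspace-uniform threshold circuits of constant depth and size polynomial in $L$. Iterated addition, multiplication and comparison of integers are elementary [4]. All intermediate data below have length polynomial in $L$.

**Definition 2** *Search programs* of *search length* $\kappa>b$, and their *depths*, are defined as follows.

- An elementary step has depth 1.
- Programs may be composed, and their depths add.
- Up to $n+b$ programs may be run in parallel. The depth is one more than the largest of their depths.
- Let $G(y,x)$ be a program which either fails or returns an output with a score. A *search*, on input $y$, tries all $x\in\{0,1\}^\kappa$ and returns the output of highest score, taking the first $x$ in case of a tie. It fails if all trials fail. Its depth is one more than that of $G$.

Unless we say otherwise, the outputs are sets of items and the score is their profit. A trial fails if one of its calls fails, or if $x$ does not encode an object of the required kind. Our programs are given by explicit recursions, which a machine can follow with $O(\kappa+\log L)$ bits for each pending call.

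**Lemma 1** *Such a program, of depth $d$, can be evaluated in space $O(d(\kappa+\log L))$. It can also be evaluated by threshold circuits of depth $O(d)$ and size $2^{O(d\kappa)}L^{O(1)}$.*

*Proof* For the space bound, recompute each bit of an intermediate result whenever it is needed. An elementary step uses space $O(\log L)$. A search stores the current string and the best string so far, and compares their scores by recomputation.

For the circuits, a search uses $2^\kappa$ copies of the circuit for $G$, compares all pairs of scores, and selects the winner. This adds constant depth. □

## 3 The Structure of Optimal Solutions

The fractional knapsack problem is solved by a single threshold: take the items whose profit exceeds a fixed multiple of their load. We show that every optimal set is close to a set defined by a few thresholds, in suitable coordinates.

**Definition 3** Let $K\ge b$ be an integer, and let $Z=(z_1,\dots,z_m)$ be a sequence of distinct items. A *representation of length $s$* of an item $i$ is an integer vector $(u_0,\dots,u_s)$ such that
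$$u_0a_i=\sum_{l=1}^s u_la_{z_l},\qquad 1\le u_0\le K,\quad |u_1|,\dots,|u_s|\le K.$$
For $1\le s\le m$, the *class* $C_s$ consists of the items whose shortest representation has length $s$. The class $C_{m+1}$ consists of the items without a representation.

For $i\in C_s$ with $s\le m$, let $u^i$ be its lexicographically first representation of length $s$, and put
$$e_i=u_0^ip_i-\sum_{l=1}^s u^i_lp_{z_l},\qquad h_i(\omega,\beta)=\sum_{l=1}^s u^i_l\omega_l+\beta e_i .$$

A *rule* for $C_s$ consists of a vector $\omega\in\{-1,0,\dots,2K^3\}^s$, an integer $0\le\rho\le2K^5$, and an item $k\in C_s$. It *selects* the set
$$\{i\in C_s: h_i(\omega,\beta)\ge K^2\},$$
where $\beta=\rho/|e_k|$ if $e_k\ne0$, and $\beta=0$ otherwise. The class $C_{m+1}$ has just one rule, which selects nothing.

**Theorem 4 (Structure of optimal sets)** *Let $X$ be optimal, and let $K\ge b$ be an integer. There are a sequence $Z$ of $m\le 1+b/\log K$ items of $X$, and a rule for each of its classes, such that the union $Y$ of the selected sets satisfies $|X\triangle Y|\le K^{47}$.*

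It will be important that the items of $Z$ belong to $X$, and that nothing depends on the magnitude of the profits.

For the rest of this section we fix $X$. Put $\sigma_i=1$ for $i\in X$, and $\sigma_i=-1$ otherwise. The *signed load* and the *signed profit* of a multiset of items are the sums of $\sigma_ia_i$ and of $\sigma_ip_i$ over it.

### 3.1 Exchanges with Repeated Items

If a non-empty *set* $M$ has signed load zero, then $X\triangle M$ has the same load as $X$. By optimality, the signed profit of $M$ is positive. We first extend this to multisets, apart from a few exceptional items.

**Lemma 2** *For every integer $\ell\ge2$ there is a set $F$ of at most $2b^2\ell^4$ items with the following property. Every non-empty multiset of at most $\ell$ items outside $F$ that has signed load zero has positive signed profit.*

*Proof* Call a non-empty multiset of at most $\ell$ items *bad* if its signed load is zero and its signed profit is at most zero. Take a maximal family of bad multisets with pairwise disjoint supports, and let $F$ be the union of these supports. Every bad multiset meets $F$. So it suffices to show that the number $T$ of members of the family is less than $2b^2\ell^3$.

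Suppose not. Write each member in $\ell$ slots, indexed modulo $\ell$, leaving some slots empty if necessary. Associate with it the vector in $\mathbb Z^\ell$ of the signed loads of its slots. The coordinates of this vector add up to zero.

Let $q=b\ell$. If we add the vectors of any $q$ members, each coordinate is a signed sum of loads of distinct items. So there are at most $2^{b\ell}=2^q$ possible sums. Since $T\ge2\ell q^2$,
$$\binom Tq\ge (T/q)^q\ge 2^q(\ell q)^q>2^q\,q!\,(\ell-1)^q .$$
Hence more than $q!(\ell-1)^q$ of the $q$-element subfamilies have the same sum. By the sunflower lemma [7], any collection of more than $q!(\ell-1)^q$ sets of size $q$ contains $\ell$ sets whose pairwise intersections all coincide. Remove their common part. We obtain disjoint non-empty subfamilies $\mathcal S_0,\dots,\mathcal S_{\ell-1}$ with the same vector sum $(c_0,\dots,c_{\ell-1})$, and $\sum_jc_j=0$.

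For each residue $g$ modulo $\ell$, form $M_g$ as follows. For every $j$, and every member of $\mathcal S_j$, take the item in slot $j+g$, if there is one. Each member contributes at most one item, and the supports are disjoint, so $M_g$ is a set. Its signed load is $\sum_jc_{j+g}=0$. Thus $M_g$ is empty or has positive signed profit.

Taken together, the sets $M_g$ use each slot of each member of $\mathcal S_0\cup\dots\cup\mathcal S_{\ell-1}$ exactly once. So they are not all empty, and their signed profits add up to at most zero. This is a contradiction. □

From now on, let $F$ be given by Lemma 2 with $\ell=K^{11}$. Then $|F|\le2b^2K^{44}\le K^{47}$. Put
$$P=X\setminus F,\qquad Q=D\setminus(X\cup F),\qquad \tau=2K^3 .$$

### 3.2 Approximate Reduced Profits

In a linear program, the reduced profits are non-negative on the chosen items and non-positive on the others. The next lemma is a local and approximate substitute. It allows an error of 1, while some item receives the much larger amount $\tau$.

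**Lemma 3** *For every non-empty $U\subseteq P$ there are a real $\beta\ge0$ and a function $\omega:U\to[-1,\tau]$, which attains the value $\tau$, with the following property. Let $i\in P\cup Q$, and let integers $u_0$ and $(u_j)_{j\in U}$ satisfy*
$$u_0a_i=\sum_{j\in U}u_ja_j,\qquad 0\le u_0\le K,\qquad\sum_{j\in U}|u_j|\le K^2.$$
*Then*
$$\sigma_i\Big(\sum_{j\in U}u_j\,\omega(j)+\beta\Big(u_0p_i-\sum_{j\in U}u_jp_j\Big)\Big)\ge-1. \tag{1}$$

*Proof* Let $B$ be a maximal subset of $U$ whose subsets have distinct loads, and let $d=|B|$. Loads are non-zero, so $d\ge1$. Also $2^d\le1+\sum_i|a_i|\le2^{b-1}$, so $d+1\le K$.

Let $\bar a,\bar p\in\mathbb R^d$ list the loads and the profits of $B$. By maximality, each $j\in U$ has a vector $c^j\in\{-1,0,1\}^d$ with $a_j=c^j\cdot\bar a$. For $j\in B$ we take the corresponding unit vector.

Let $\mathcal R$ be the finite set of triples $R=(i,u_0,v)$ such that $i\in P\cup Q$, $u_0\in\{0,\dots,K\}$, $v\in\mathbb Z^d$, $\|v\|_\infty\le K^2$, and $u_0a_i=v\cdot\bar a$. For such a triple put
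$$f_R=\sigma_iv,\qquad g_R=\sigma_i(u_0p_i-v\cdot\bar p).$$
Consider the linear program in the variables $x\in\mathbb R^d$ and $\beta$:
$$\text{maximize }\sum_{l=1}^d x_l\quad\text{subject to}\quad x\ge0,\quad\beta\ge0,\quad f_R\cdot x+g_R\beta\ge-1\ \ (R\in\mathcal R). \tag{2}$$

**Claim** Program (2) has a feasible point of value at least $d\tau$.

The origin is feasible. If the claim fails, duality gives numbers $y_R\ge0$ with
$$\sum_Ry_R<d\tau,\qquad-\sum_Ry_Rf_R\ge(1,\dots,1),\qquad\sum_Ry_Rg_R\le0 .$$
We take a basic solution, so at most $d+1$ of the $y_R$ are non-zero.

Multiply each $y_R$ by $K^3+1$ and round it to an integer $y'_R$. Round down if $g_R>0$, and up otherwise. This choice keeps $\sum_Ry'_Rg_R\le0$, however large the profits are. Rounding changes each coordinate of the other sum by at most $(d+1)K^2\le K^3$. Hence all the coordinates of the integer vector
$$w=-\sum_Ry'_Rf_R$$
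are at least 1.

Form a multiset by taking $y'_Ru_0$ copies of $i$ for every $R=(i,u_0,v)$, and $w_l$ copies of the $l$-th item of $B$ for every $l$. It is non-empty and avoids $F$. Since $B\subseteq X$, its signed load is
$$\sum_Ry'_R\,f_R\cdot\bar a+w\cdot\bar a=0,$$
and its signed profit is
$$\sum_Ry'_R\,(g_R+f_R\cdot\bar p)+w\cdot\bar p=\sum_Ry'_Rg_R\le0 .$$
We have $\sum_Ry'_R\le(K^3+1)d\tau+d+1\le2K^7$. So the multiset has at most $2K^7(K+dK^2)\le K^{11}$ items. This contradicts the choice of $F$, and the claim is proved.

Take a point $(x,\beta)$ as in the claim, and define
$$\omega(j)=c^j\cdot x+\beta(p_j-c^j\cdot\bar p)\qquad(j\in U).$$
The constraint for the triple $(j,1,c^j)$ gives $\omega(j)\ge-1$. On $B$ the values of $\omega$ are the coordinates of $x$, so $\max\omega\ge\tau$. Scale $(x,\beta)$ down until $\max\omega=\tau$. It remains feasible.

Finally, given $i$ and $u$ as in the statement, put $v=\sum_ju_jc^j$. Then $(i,u_0,v)\in\mathcal R$, and the constraint for this triple is exactly (1). □

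### 3.3 Proof of the Structure Theorem

*Proof of Theorem 4* If $P$ is empty, then $X\subseteq F$ and we take $m=0$. Otherwise apply Lemma 3 to $U=P$, remove an item on which $\om$$\!$ equals $\tau$, and repeat with the remaining items. List $P$ in the reverse order of removal. For $j\in P$, let $U_j$ consist of $j$ and the items listed before it. Thus we have a pair $(\omega^j,\beta^j)$ that satisfies Lemma 3 for $U_j$, with $\omega^j(j)=\tau$.

Now scan the list, and append an item to $Z$ whenever it has no representation over the current $Z$. By construction $z_s\in C_s$, and:

$$\text{every } j\in P \text{ lies in a class } C_s \text{ with } s\le m \text{ and } z_1,\dots,z_s\in U_j. \tag{3}$$

The sums $\sum_lu_la_{z_l}$ with $u\in\{0,\dots,K\}^m$ are distinct. For if two of them were equal, the last index $l$ at which their coefficients differ would give a representation of $z_l$ over its predecessors. Therefore
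$$(K+1)^m\le 1+K\sum_i|a_i|\le(K+1)2^b,$$
and $m\le1+b/\log K$. Since $K\ge b\ge8$, we also have $m+2\le K$.

**Claim** For each $s\le m$, some rule for $C_s$ selects all of $P\cap C_s$ and none of $Q\cap C_s$.

For each $j\in P\cap C_s$, statement (3) allows us to define the point
$$\xi_j=\big(\omega^j(z_1),\dots,\omega^j(z_s),\beta^j\big)\in[-1,\tau]^s\times[0,\infty).$$
Applying (1) to the representations $u^i$, we see that each of these points satisfies
$$h_i\ge-1\ \ (i\in P\cap C_s),\qquad h_i\le1\ \ (i\in Q\cap C_s). \tag{4}$$

Next apply (1) to the item $j$, with left-hand coefficient zero and the relation
$$0=\sum_{l=1}^su^j_la_{z_l}-u^j_0a_j .$$
This relation involves only items of $U_j$, and its coefficients have total magnitude at most $(s+1)K\le K^2$. We get $h_j(\xi_j)-u_0^j\tau\ge-1$, and so
$$h_j(\xi_j)+1\ge\tau .$$

Each item of $P\cap C_s$ thus has a large margin at its own point. We now find one point that serves them all. Let $q\le s+1$ be the affine dimension of the set of points $\xi_j$. Choose $q+1$ of them that span a simplex of maximum $q$-dimensional volume, and let $\bar\xi$ be its barycenter.

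By maximality, every $\xi_j$ is an affine combination of the vertices with coefficients in $[-1,1]$. The affine function $h_j+1$ is non-negative at the vertices, by (4). Hence its value at $\xi_j$ is at most the sum of its values at the vertices:
$$\tau\le h_j(\xi_j)+1\le(q+1)\big(h_j(\bar\xi)+1\big).$$
As $q+1\le K$, we obtain $h_j(\bar\xi)\ge2K^2-1$ for all $j\in P\cap C_s$. By convexity, $\bar\xi$ also satisfies (4).

Round the first $s$ coordinates of $\bar\xi$ to the nearest integers, obtaining $\omega\in\{-1,\dots,2K^3\}^s$. This changes each $h_i$ by at most $sK/2\le K^2/2$. So for some $\beta\ge0$,
$$h_i(\omega,\beta)\ge K^2\ \ (i\in P\cap C_s),\qquad h_i(\omega,\beta)\le K^2-1\ \ (i\in Q\cap C_s). \tag{5}$$

Take the least $\beta\ge0$ that satisfies (5). If it is zero, take $\rho=0$ and any $k\in C_s$. Otherwise the inequality for some item $k$ with $e_k\ne0$ is tight. Then $\rho=\beta|e_k|$ is an integer, and $\rho\le K^2+2sK^4\le2K^5$. In both cases $(\omega,\rho,k)$ is the required rule, and the claim is proved.

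The class $C_{m+1}$ contains no item of $P$. So the rules of the claim give $X\triangle Y\subseteq F$. □

## 4 An Algorithm Using Small Space or Small Depth

The algorithm has an integer parameter $r$, with $2\le r\le b$. For Theorem 1, the reader may take $r=2$ throughout.

**Theorem 5** *There is a search program that, given an instance and an integer $t$, returns the optimal set of load $t$, or fails if there is none. Its search length is $O(rb)$, and its depth is*
$$O\big(\log_rb\cdot(1+\log_r\log n)\big).$$

When asked for load $t$, each procedure below either fails or returns a subset of its items with load exactly $t$. This remains true when its guesses are wrong. Hence a search returns the optimal set as soon as one of its trials does.

### 4.1 Joining a Few Parts

We use an $r$-ary version of the recursion of [2], but only on a small number of parts.

Let $D_1,\dots,D_s$ be disjoint sets of items, and let $f(C,t)$ be a procedure as above. The procedure $\mathsf{Join}_f(D_1,\dots,D_s;t)$ works as follows.

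1. If $s=0$, return $\emptyset$ when $t=0$, and fail otherwise. If $s=1$, return $f(D_1,t)$.
2. Otherwise, split the parts into at most $r$ groups of at most $\lceil s/r\rceil$ parts each.
3. Search over all ways of assigning to the groups loads of magnitude less than $2^b$ that add up to $t$. Call $\mathsf{Join}_f$ on the groups in parallel, and take the union of the results.

This uses search length $O(rb)$, and adds $O(1+\log_r(s+1))$ to the depth of $f$. Induction and Observation 1 give the following.

**Observation 2** *Let $X$ be optimal, and suppose that $f(D_l,a(X\cap D_l))$ returns $X\cap D_l$ for every $l$. Then $\mathsf{Join}_f$ returns $X\cap(D_1\cup\dots\cup D_s)$ when it is given the load of this set.*

Let $\mathsf{Single}(C,t)$ return the best subset of $C$ of load $t$ with at most one item. This is one search. To make use of it, we separate the items of $X$ by hashing, as in [9].

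**Lemma 4** *If $X\subseteq[n]$ has at most $E$ items, where $E\ge1$, then its items are distinct modulo some positive integer $\pi\le bE^2$.*

*Proof* The product of the positive differences of the items is less than $2^{bE^2}$. On the other hand, $\operatorname{lcm}(1,\dots,M)\ge2^M$ for $M\ge7$ [18]. So some $\pi\le bE^2$ does not divide this product. □

### 4.2 Reducing the Number of Unknown Items

*Proof of Theorem 5* Put $E_j=b^{47r^j}$. We define procedures $\mathsf{Solve}_j$ with the following property, for every instance obtained from the given one by restrictions and reversals:

> If the optimal set $X$ of load $t$ has at most $E_j$ items, then $\mathsf{Solve}_j(t)$ returns $X$.

The procedure $\mathsf{Solve}_0$ searches over $\pi\le bE_0^2$, and runs $\mathsf{Join}_{\mathsf{Single}}$ on all the residue classes modulo $\pi$. It is correct by Lemma 4 and Observation 2. Since $\pi\le b^{95}$, its depth is $O(\log_rb)$.

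For $j\ge1$, put $K=b^{r^{j-1}}$. Then $K\ge b$ and $K^{47}=E_{j-1}$. The procedure $\mathsf{Solve}_j(t)$ searches over:

- a modulus $\pi\le bE_j^2$;
- a number $m\le1+b/\log K$, and distinct residues $g_1,\dots,g_m$ modulo $\pi$;
- an integer $t'$ with $|t'|<2^b$.

Each trial proceeds as follows.

1. Run $\mathsf{Join}_{\mathsf{Single}}$ on the $m$ chosen residue classes, with load $t'$. Let $z_l$ be the item returned from the class $g_l$. Fail if one of these items is missing.
2. For every item in parallel, search for its lexicographically first shortest representation over $Z=(z_1,\dots,z_m)$, with "none" as the answer of lowest score. This determines $C_1,\dots,C_{m+1}$.
3. Return $\mathsf{Join}_{\mathsf{Fix}}(C_1,\dots,C_{m+1};t)$.

Here $\mathsf{Fix}(C_s,t'')$ searches over all rules for $C_s$. For each rule it computes the selected set $Y_s$, restricts the instance to $C_s$, and reverses it on $Y_s$. It calls $\mathsf{Solve}_{j-1}$ on that instance with load $t''-a(Y_s)$. The output of the trial is the symmetric difference of the result with $Y_s$, scored by its profit before the reversal.

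**Claim** $\mathsf{Solve}_j$ has the stated property.

Let $X$ be optimal with $|X|\le E_j$, and take $Z$ and the rules from Theorem 4. Choose $\pi$ by Lemma 4, and put $g_l=z_l\bmod\pi$ and $t'=\sum_la_{z_l}$. The items of $Z$ belong to $X$, so $X$ meets the residue class $g_l$ in exactly $z_l$. By Observation 2, step 1 recovers $Z$.

For each class $C_s$, consider the rule given by Theorem 4. The set $(X\cap C_s)\triangle Y_s$ has at most $K^{47}=E_{j-1}$ items. By Observation 1, it is optimal in the restricted and reversed instance. By induction, $\mathsf{Solve}_{j-1}$ finds it. So $\mathsf{Fix}(C_s,a(X\cap C_s))$ returns $X\cap C_s$, and step 3 returns $X$ by Observation 2. This proves the claim.

We run $\mathsf{Solve}_J$ for the least $J\ge 0$ with $E_J\ge n$. Then $J=O(1+\log_r\log n)$.

It remains to bound the resources. For $1\le j\le J$ we have $K^{47}=E_{j-1}<n<2^b$. Hence $(m+1)\log K=O(b)$. A representation therefore takes $O(b)$ bits, and so does a rule. Since $\log E_j=47r\log K$, the modulus and the residues take
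$$O\big((m+1)\log(bE_j^2)\big)=O\big(r(m+1)\log K\big)=O(rb)$$
bits. This is the reason for step 1: writing down the items of $Z$ themselves could take $m\log n$ bits.

Computing the set selected by a rule is elementary. If $e_k\ne0$, item $i$ is selected exactly when
$$|e_k|\Big(\sum_lu^i_l\omega_l-K^2\Big)+\rho\,e_i\ge0. \tag{6}$$
If $e_k=0$, the test involves no profits.

Finally, $m+1\le b$, so the depth of $\mathsf{Solve}_j$ exceeds that of $\mathsf{Solve}_{j-1}$ by $O(\log_rb)$. The total depth is $O((J+1)\log_rb)$. □

*Proof of Theorem 1* Apply the reductions of Section 2.2, which are computable in logarithmic space. Run Theorem 5 with $r=2$, inside one more search over the load. The search length is $O(b)$, and the depth is $O(\log b\cdot\log\log n)$. Now use Lemma 1. □

The second half of Lemma 1, with $r=2$ or $r=\lceil b^\delta\rceil$, gives parallel algorithms. Unlike the circuits of depth $O(\log n)$ in [2], these use threshold gates.

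**Corollary 1** *Knapsack can be approximated to ratio $1+\varepsilon$ by threshold circuits of depth $d=O(\log\log(n/\varepsilon)\log\log n)$ and size $(n/\varepsilon)^{O(d)}L^{O(1)}$. For each fixed $0<\delta\le1$, it can also be approximated by threshold circuits of constant depth and size $2^{O((\log(n/\varepsilon))^{1+\delta})}L^{O(1)}$.*

**Observation 3** *Theorem 5 also applies to 0–1 programs with $c$ linear constraints, integer coefficients of magnitude at most $A$, and an arbitrary integer objective. Encode each column as one load, in base $2nA+1$. Then $b=O(c\log(nA))$. Zero columns are decided by the sign of their profit, and inequalities are handled by one search over the right-hand side.*

## 5 A Converse to Hardness of Approximation

When the depth is constant, we can afford to replace every search with calls to a satisfiability algorithm.

*Proof of Theorem 2* Choose $0<\delta\le1$ such that $(1+\delta)\gamma\le\min(\gamma',1)$. Use Section 2.2 and Theorem 5 with $r=\lceil b^\delta\rceil$. The resulting program has constant depth and search length $\kappa=O(b^{1+\delta})$. Put $T=2^{\kappa^\gamma}L$.

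We show by induction on the depth that every subprogram can be evaluated in time $T^{O(1)}$. This is clear for elementary steps, compositions and parallel calls.

Consider a search over $G(y,x)$. With $y$ fixed, the algorithm for $G$ yields a circuit of size $T^{O(1)}$ with $\kappa$ inputs. So we can ask the satisfiability algorithm whether some $x$ with a given prefix succeeds with at least a given score. Each such question takes time
$$2^{O(\kappa^\gamma)}T^{O(1)}=T^{O(1)}.$$
Scores have $L^{O(1)}$ bits. Binary search on the score, followed by a search on prefixes, finds the winning $x$ with $L^{O(1)}$ questions.

The exponent grows by a constant factor at each level, and the number of levels is constant. Since $b=O(\log(n/\varepsilon))$, our choice of $\delta$ gives
$$\kappa^\gamma=O\big(\log n+(\log\tfrac1\varepsilon)^{\gamma'}\big),$$
which is the stated time bound. For the last assertion, take $\gamma<\gamma'<1$ and $\log\frac1\varepsilon=\lceil(\log L)^{1/\gamma'}\rceil$. □

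**Observation 4** *In the other direction, [2, Theorem 5] reduces the satisfiability of a circuit with $k$ inputs and $S$ gates to subset-sum with $O(k+S)$ items of $O(k+S)$ bits. So an approximation scheme running in time $2^{O((\log\frac1\varepsilon)^\gamma)}L^{O(1)}$ decides satisfiability in time $2^{O((k+S)^\gamma)}$. The exponents in the two directions agree up to an arbitrarily small constant. This is not an equivalence, because the gates are counted in one exponent and not in the other.*

## 6 Low Parametric Complexity for Small Weights

Section 3 holds for real profits, and so does the correctness proof in Section 4. The algorithm inspects the profits only through the signs of linear forms. This limits the number of different answers it can give along a line.

*Proof of Theorem 3* Choose a point $\lambda_k$ in the interior of each maximal linear piece. All the best solutions at $\lambda_k$ have the slope of that piece, so no solution is best at two of these points.

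Perturb the $v_i$ so that, at each $\lambda_k$, all subsets have distinct values. If the perturbation is small enough, the best solution at $\lambda_k$ is one of the former best solutions. So these solutions are still distinct.

Take $a_i=w_i$ and $p_i=v_i+\lambda v_i'$. Each of these solutions is an output of the program of Theorem 5, with $r=2$, for some load $t\le W$. Here $\kappa=O(\log(nW))$, and the depth is $d=O(\log\log(nW)\log\log n)$. It suffices to prove the following.

**Claim** There is an absolute constant $c$ such that, for every subprogram of depth $d'$ and every fixed choice of its discrete input, the $\lambda$-axis splits into at most $2^{c\kappa d'}$ intervals on which its discrete output is constant.

The discrete data are the sets of items, the reversals, the loads, the representations and the rules. Single points count as intervals.

For fixed discrete input, an elementary step tests the signs of $O(n)$ affine functions of $\lambda$. These are $e_k$, and the left side of (6) for either sign of $e_k$. This gives $O(n)$ intervals.

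Under composition, the numbers of intervals multiply. For parallel calls we take the common refinement of the partitions, so the numbers add.

For a search, first take the common refinement over the $2^\kappa$ trials. On each resulting interval, all their outputs are fixed, and their scores are affine in $\lambda$. Comparing all pairs of scores splits the interval into $O(4^\kappa)$ parts, on each of which the winner is fixed. The claim follows by induction.

So the optimum has at most $(W+1)2^{c\kappa d}$ pieces. □

## 7 Open Problems

Three questions remain. First, can knapsack be approximated in space $O(\log(L/\varepsilon))$? Our two doubly logarithmic factors have different sources. One counts the stages, and the other comes from joining the classes and recovering $Z$ within a stage.

Second, is the number of pieces in Theorem 3 polynomial in $nW$? For integer values, the generating polynomial of the solutions of a given weight is a sum of $O(nW)$ products of $n$ binomials. So the $\tau$-conjecture for Newton polygons [14] predicts that it is.

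Third, does Theorem 1 extend to the symmetric knapsack problem of [2]? The exchanges of Lemma 2 preserve the load, but they need not preserve an ordered product of permutations.
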